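# Exact asymptotic rate of a smoothed hybrid FR-DY conjugate gradient algorithm with application in portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid Fletcher-Reeves/Dai-Yuan method of Abubakar et al. keeps its search direction in a trust region by means of a maximum that contains a parameter $\lambda>0$. We replace this maximum by an $\ell^r$ norm with $1\le r<\infty$, which preserves the descent and trust region properties, and prove an analogue of Akaike's zigzag theorem for the resulting method. Suppose that the iterates tend to a nondegenerate minimizer of a $C^2$ function, with Hessian condition number $\kappa$, and that the line search is asymptotically exact. Then $\|g_{k+1}\|/\|g_k\|$ converges to one of finitely many explicit numbers. The largest, $(K-1)/(K+1)$, is attained from almost every starting point on quadratics with exact line search. If $\lambda\le1$ and $r\ge1+2\log_2(1/\lambda)$, then $K\le\max\{\sqrt{3\kappa},\lambda^2\kappa\}$, whereas the known bound from the angle condition has order $\kappa/\lambda^2$. For the original method, with exact line search on strongly convex quadratics, we prove the iteration bound $O((\sqrt\kappa+\lambda\kappa)\ln(1/\varepsilon))$. Explicit cycles show that it is sharp when $\lambda\le1/9$ and $\lambda^2\kappa$ is large. On very ill-conditioned quadratics, smoothing therefore improves the worst asymptotic iteration count by a factor of order $1/\lambda$.

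**Keywords:** unconstrained optimization; hybrid three-term conjugate gradient method; trust region property; convergence rate; portfolio selection

## 1. Introduction

This paper concerns the speed of safeguarded nonlinear conjugate gradient (CG) methods for the problem

$$\min_{x\in\mathbb R^n}f(x).\tag{1.1}$$

Write $g_k=\nabla f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. A CG method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$

The parameters of Fletcher and Reeves (FR) [10] and of Dai and Yuan (DY) [6] are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

Many variants are designed to have the sufficient descent property $g_k^Td_k\le-c_1\|g_k\|^2$ and the trust region property $\|d_k\|\le c_2\|g_k\|$ under every line search. Building on Li [14], Abubakar et al. [1] obtained both in their three-term HTT method by merging the two denominators into

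$$\max\{\lambda\|d_{k-1}\|\|g_k\|,\ d_{k-1}^Ty_{k-1},\ \|g_{k-1}\|^2\},\qquad\lambda>0.\tag{1.3}$$

They proved global convergence and reported good numerical results with $\lambda=0.01$. Their analysis leaves open how much of the speed of CG survives the safeguard.

We describe a linear convergence factor $\rho$ by the number $K=(1+\rho)/(1-\rho)$, which is roughly proportional to the number of iterations per digit. For condition number $\kappa$, steepest descent has $K=\kappa$, and the Chebyshev bound for linear CG has $K=\sqrt\kappa$. With exact line search, (1.3) limits the tangent of the angle between $d_k$ and $-g_k$ to $1/\lambda$. For directions restricted only in this way, de Klerk et al. [8] found the sharp bound

$$K=\omega\kappa,\qquad\omega:=\big(\lambda^{-1}+\sqrt{1+\lambda^{-2}}\big)^2;\tag{1.4}$$

see also [7, Corollary 1.1]. For $\lambda=0.01$, this is about $40{,}000$ times worse than steepest descent.

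The theory of linear CG no longer applies once the safeguard has destroyed conjugacy. Crowder and Wolfe [5] and Powell [18] showed that one wrong direction can replace termination on a quadratic by linear convergence. Powell [19] showed that FR can then keep an almost right angle with the gradient forever. Das Gupta et al. [7] gave worst-case bounds for classical CG methods, with examples on which they do no better than steepest descent. Kuruzov et al. [13] proved that even exact minimization over the plane of the gradient and the last step is not uniformly accelerated. Fast rates are known for methods that restart [3] or insert accelerated gradient steps [12], but these methods do not enforce a prescribed angle bound.

The closest model for our analysis is the theorem of Akaike [2], who used a monotone quantity to show that steepest descent on a quadratic ends in a zigzag in the plane of two eigenvectors. Forsythe's conjecture on the analogous behavior of restarted CG was proved for restart length two by Colbrook et al. [4].

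Motivated by these works, we place HTT in a family HTT$_r$, $1\le r\le\infty$, whose member $r=\infty$ is the original method, and prove the following results.

* **A zigzag theorem with an exact rate for $r<\infty$** (Theorems 2.8 and 2.9). It holds without restarts at nondegenerate minimizers of $C^2$ functions, under asymptotically exact line search. The sharp value of $K$ is explicit and tends to $\max\{\sqrt\kappa,\kappa/\omega\}$ as $r\to\infty$. Thus the number $\omega$, which multiplies $\kappa$ in (1.4), now divides it.
* **An iteration bound for $2\le r\le\infty$** (Theorem 3.1). With exact line search on strongly convex quadratics, $O((\sqrt\kappa+\lambda\kappa)\ln(1/\varepsilon))$ iterations give relative accuracy $\varepsilon$.
* **Failure of the zigzag rate for $r=\infty$** (Theorem 3.4). For $\lambda\le1/9$ and large $\lambda^2\kappa$, the original method with exact line search has cycles on quadratics with $K$ of order $\lambda\kappa$, although $\kappa/\omega\approx\lambda^2\kappa/4$.

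Section 2 defines the family and analyzes finite $r$. Section 3 makes the comparison with $r=\infty$, and Section 4 applies the results to minimum variance portfolios.

## 2. Algorithm and theoretical results

Fix $\lambda>0$ and $1\le r\le\infty$. The direction of HTT$_r$ is

$$d_0=-g_0,\qquad d_k=-g_k+\Big(\frac{\|g_k\|^2}{w_k}-\frac{\|g_k\|^2g_k^Td_{k-1}}{w_k^2}\Big)d_{k-1}-t_k\frac{g_k^Td_{k-1}}{w_k}g_k,\tag{2.1}$$

where

$$w_k=\Big\|\Big(\lambda\|d_{k-1}\|\|g_k\|,\ \max\{d_{k-1}^Ty_{k-1},\|g_{k-1}\|^2\}\Big)\Big\|_r\tag{2.2}$$

and $\|\cdot\|_r$ is the $\ell^r$ norm on $\mathbb R^2$. The numbers $t_k\in[0,1]$ are arbitrary, so the memoryless BFGS choice of [1] is included.

**Remark 2.1.** The arguments of [1, Lemmas 2.3 and 2.7] apply to every $r$. Put $b_k=g_k^Td_{k-1}/w_k$. Then $|b_k|\le\|g_k\|\|d_{k-1}\|/w_k\le1/\lambda$, and

$$-g_k^Td_k=\big(1-(1-t_k)b_k+b_k^2\big)\|g_k\|^2\ge\tfrac34\|g_k\|^2,\qquad\|d_k\|\le(1+1/\lambda)^2\|g_k\|.\tag{2.3}$$

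In particular, the method converges on strongly convex functions with Lipschitz gradient under Wolfe or exact line search.

**Assumption 2.2.** The gradients $g_k$ are nonzero and $x_k\to x^*$. The function $f$ is $C^2$ near $x^*$, and $A=\nabla^2f(x^*)$ is positive definite, with extreme eigenvalues $\mu\le L$ and $\kappa=L/\mu$.

We measure the accuracy of the line search by

$$\sigma=\limsup_{k\to\infty}\frac{|g_{k+1}^Td_k|}{|g_k^Td_k|}.$$

Under a strong Wolfe search, $\sigma$ is at most the curvature parameter. We call the search asymptotically exact if $\sigma=0$.

We first define the rate. For $r<\infty$ and $0\le T<1/\lambda$, let $s(T)=(1-(\lambda T)^r)^{1/r}$. Given $c\ge1$, consider the equations

$$\rho=\frac{\sin\theta}{s(\tan\theta)},\qquad\frac{1+\rho}{1-\rho}\cdot\frac{1+\sin\theta}{1-\sin\theta}=c.\tag{2.4}$$

The first makes $\rho$ increase from $0$ to $\infty$ on $0\le\theta<\arctan(1/\lambda)$. Hence there is exactly one solution with $0\le\rho<1$. We denote it by $\rho(c)$; it increases with $c$.

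**Lemma 2.3.** *Let $r<\infty$, $\kappa>1$ and $K=(1+\rho(\kappa))/(1-\rho(\kappa))$. Then $K>\max\{\sqrt\kappa,\kappa/\omega\}$, and $K$ tends to this maximum as $r\to\infty$. If $\lambda\le1$ and $r\ge1+2\log_2(1/\lambda)$, then*

$$K\le\max\{\sqrt{3\kappa},\ \lambda^2\kappa\}.\tag{2.5}$$

*Proof.* Put $\Omega=(1+\sin\theta)/(1-\sin\theta)=(\tan\theta+\sec\theta)^2$, so that $K\Omega=\kappa$. The lower bound follows from $\Omega<K$ and $\Omega<\omega$.

Let $r\to\infty$ along a sequence on which $\theta$ converges. If $\lambda\tan\theta\to1$, then $K\to\kappa/\omega$. Otherwise $s(\tan\theta)\to1$ and $K\to\sqrt\kappa$. In either case, the lower bound forces the limit to be the maximum.

For (2.5), we may assume $\Omega<\lambda^{-2}$. Then $\lambda\tan\theta<1/2$, and

$$\frac2{\Omega+1}-\frac2{K+1}=\rho-\sin\theta\le1-s(\tan\theta)\le2^{-r}\le\frac{\lambda^2}2\le\frac1{\Omega+1}.$$

Thus $K\le2\Omega+1\le3\Omega$, which gives $K^2\le3\kappa$. □

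Next, we remove the scale from the iteration. For any $r\le\infty$, set

$$u_k=\frac{d_k}{\|d_k\|},\qquad v_k=\frac{g_k}{\|g_k\|},\qquad Z_k=\frac{\|g_k\|\|d_{k-1}\|}{\|g_{k-1}\|^2},$$

$$s_k=\frac1{\|(\lambda Z_k,1)\|_r},\qquad T_k=s_kZ_k,\qquad\theta_k=\arctan T_k,\qquad q_k=u_k^TAu_k.\tag{2.6}$$

For $r<\infty$, the number $T_k$ increases strictly with $Z_k$, and $s_k=s(T_k)$.

Let $\bar Z=(1+4\kappa)(1+1/\lambda)^2$. A *$\delta$-orbit* is any sequence of unit vectors $u_k,v_k$ and numbers $Z_k\in[0,\bar Z]$ that, with the notation (2.6), satisfies

$$\sec\theta_k\,u_k=T_ku_{k-1}-v_k,\qquad Z_{k+1}v_{k+1}=\sec\theta_k\,v_k+Au_k/q_k\tag{2.7}$$

up to errors of norm at most $\delta$. An *orbit* is a $0$-orbit, and it is *complete* if it is indexed by all integers.

We use the following compactness fact. Given $\delta_i$-orbits indexed by $k\ge0$, with $\delta_i\to0$, and indices $k_i\to\infty$, a subsequence of their shifts by $k_i$ converges termwise to a complete orbit.

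**Lemma 2.4.** *Let Assumption 2.2 hold with $\sigma<1$. There is a constant $C=C(A,\lambda)$ such that, for every $\delta>C\sigma$, a tail of $(u_k,v_k,Z_k)$ is a $\delta$-orbit on which*

$$\big|\,\|g_{k+1}\|/\|g_k\|-Z_{k+1}\cos\theta_k\big|\le\delta.$$

*Proof.* Write $\approx$ for equality up to $O(\sigma)+o(1)$. By (2.3), $g_k^Td_{k-1}/\|g_{k-1}\|^2\approx0$. Hence $b_k\approx0$ and $T_kv_k^Tu_{k-1}\approx0$. Using (2.3) again, we get $-g_k^Td_k/\|g_k\|^2\approx1$, and so $d_k^Ty_k/\|g_k\|^2\approx1$. It follows that $\|g_k\|\|d_{k-1}\|/w_k\approx T_k$. Therefore

$$d_k/\|g_k\|\approx T_ku_{k-1}-v_k,\qquad\|d_k\|/\|g_k\|\approx\sec\theta_k,$$

which gives the first relation in (2.7).

Let $A_k\to A$ be the average Hessian on $[x_k,x_{k+1}]$. Since $y_k=\alpha_kA_kd_k$,

$$g_{k+1}=g_k+\frac{d_k^Ty_k}{d_k^TA_kd_k}A_kd_k.$$

For large $k$, this gives $\|g_{k+1}\|\le(1+4\kappa)\|g_k\|$, so $Z_{k+1}\le\bar Z$. Multiplication by $\|d_k\|/\|g_k\|^2$ gives the second relation. Finally, $\|g_{k+1}\|/\|g_k\|=Z_{k+1}\|g_k\|/\|d_k\|$. □

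On a quadratic with exact line search, (2.7) is exact from the start, with $Z_0=0$. In terms of $p_k=d_k/\|g_k\|^2$ and $p_{-1}=0$, the method then reads

$$p_k=s_kp_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad g_{k+1}=g_k+a_kAp_k,\qquad a_k=\frac1{p_k^TAp_k},\tag{2.8}$$

where $g_k^Tp_{k-1}=0$, $g_k^Tp_k=-1$ and $Z_k=\|g_k\|\|p_{k-1}\|$.

The key observation is that a suitably weighted *loss of conjugacy* can only grow. Define

$$H_k=-T_k\sec\theta_k\;u_k^TAu_{k-1},\qquad V_k=H_k\exp\Big(-\int_0^{T_k}\frac{1-s(T)}T\,dT\Big),$$

the second quantity for $r<\infty$. It will play the role of Akaike's monotone variance [2].

**Lemma 2.5.** *On every orbit, and for every $r\le\infty$,*

$$|H_k|\le q_kT_kZ_{k+1},\qquad H_{k+1}=s_{k+1}H_k+(1-s_{k+1})q_kT_{k+1}Z_{k+1},\tag{2.9}$$

$$Au_k/q_k=(1+T_k^2+T_{k+1}Z_{k+1})u_k-T_k\sec\theta_k\,u_{k-1}-Z_{k+1}\sec\theta_{k+1}\,u_{k+1}.\tag{2.10}$$

*If $r<\infty$ and $H_k>0$, then $V_{k+1}\ge V_k$, and equality implies $Z_{k+1}=Z_k$, $u_{k+1}=u_{k-1}$ and $H_k=q_kT_kZ_k$.*

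*Proof.* Taking norms in the first relation of (2.7) gives $T_kv_k^Tu_{k-1}=0$, and hence $v_k^Tu_k=-\cos\theta_k$. The vector $h_k=-u_k-\sec\theta_k\,v_k$ is therefore orthogonal to $u_k$ and has norm $T_k$. Relations (2.7) become

$$T_k\sec\theta_k\,u_{k-1}=T_k^2u_k-h_k,\qquad Au_k=q_k(u_k+h_k+Z_{k+1}v_{k+1}),\tag{2.11}$$

with $Z_{k+1}v_{k+1}^Tu_k=0$. The inner product of these two equations gives

$$H_k=q_kZ_{k+1}h_k^Tv_{k+1},$$

and the bound in (2.9) follows. Next, $\sec\theta_{k+1}u_{k+1}=T_{k+1}u_k-v_{k+1}$ gives

$$H_{k+1}=q_kT_{k+1}\big(h_k^Tv_{k+1}+Z_{k+1}-T_{k+1}\big),$$

which is the identity in (2.9). Eliminating $h_k$ and $v_{k+1}$ from (2.11) gives (2.10).

Now let $r<\infty$ and $H_k>0$. Then $T_k,T_{k+1}>0$ and $0<s_{k+1}<1$. By (2.9), the weighted arithmetic-geometric mean inequality, and the fact that $s(\cdot)$ decreases,

$$\frac{H_{k+1}}{H_k}\ge s_{k+1}+(1-s_{k+1})\frac{T_{k+1}}{T_k}\ge\Big(\frac{T_{k+1}}{T_k}\Big)^{1-s_{k+1}}\ge\exp\int_{T_k}^{T_{k+1}}\frac{1-s(T)}T\,dT.\tag{2.12}$$

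This is $V_{k+1}\ge V_k$. Equality in the first step forces $h_k=T_kv_{k+1}$, and equality in the second forces $T_{k+1}=T_k$. Then $Z_{k+1}=Z_k$, $H_k=q_kT_kZ_k$, and (2.11) gives $u_{k-1}=u_{k+1}$. □

**Lemma 2.6.** *Let $r<\infty$. On a complete orbit, $V_k$ is nonnegative and nondecreasing. If $V_0=V_1=V_2$, then one of the following holds.*

(a) *$V_0=0$ and $Z_1=0$.*

(b) *$V_0>0$, $Z_0=Z_1>0$, $q_0=q_1$ and $u_1=u_{-1}$. The vectors $u_0+u_1$ and $u_0-u_1$ are eigenvectors of $A$ with eigenvalues $z<z'$, and $Z_1\cos\theta_0=\rho(z'/z)$. The numbers $Z_0,q_0,V_0$ are determined by $(z,z')$.*

*Proof.* Suppose that $H_j<0$. By (2.9), $H_k\le H_{k+1}/s_{k+1}$, so $H_k\le H_j$ for all $k\le j$. The bound in (2.9) then keeps $Z_{k+1}$ away from $0$, and hence $s_{k+1}$ away from $1$, for these $k$. Thus $H_k\to-\infty$ as $k\to-\infty$, although $H_k$ is bounded. This proves $V_k\ge0$, and monotonicity follows from Lemma 2.5.

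If $V_0=V_1=0$, then (2.9) gives $Z_1=0$.

If $V_0=V_1=V_2>0$, apply the equality case of Lemma 2.5 twice. The numbers $Z,T,\theta$ are the same at the indices $0,1,2$, and $u_{-1}=u_1$, $u_2=u_0$. Also $q_0TZ=H_0=H_1=q_1TZ$, so $q_0=q_1=:q$. Since $u_0^Tu_1=\sin\theta\in(0,1)$, both vectors $u_0\pm u_1$ are nonzero.

Adding and subtracting (2.10) for $k=0,1$ shows that they are eigenvectors, with eigenvalues $q[1+(Z+T)(T\mp\sec\theta)]$. In terms of $\rho=Z\cos\theta=\sin\theta/s(T)$, these are

$$z=q\,\frac{1-\rho}{1+\sin\theta},\qquad z'=q\,\frac{1+\rho}{1-\sin\theta}.$$

Hence $\rho<1$, and (2.4) holds with $c=z'/z$. This determines $\theta$ and $Z$, and then $q$ and $V_0$. □

There are thus only finitely many stationary values of $V$. This allows us to handle errors that need not be summable.

**Lemma 2.7.** *Let $r<\infty$. For every $\varepsilon>0$, there is $\delta>0$ such that every $\delta$-orbit satisfies $\limsup_k|V_{k+1}-V_k|\le2\varepsilon$.*

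*Proof.* Let $\mathcal V$ be the finite set of values $V_0$ allowed by Lemma 2.6(a) and (b). Cut the bounded range of $V$ into intervals of length at most $\varepsilon$ by a finite set $\mathcal P$ disjoint from $\mathcal V$. For small $\delta$, every $\delta$-orbit has the following properties for all large $k$:

1. $V_{k+1}>V_k-\varepsilon$;
2. there is no $v\in\mathcal P$ with $V_k\ge v\ge V_{k+2}$.

Otherwise, compactness gives a complete orbit with $V_1\le V_0-\varepsilon$, or with $V_0\ge v\ge V_2$ for some $v\in\mathcal P$. Both contradict Lemma 2.6.

By property 2, each of the even and odd subsequences eventually stays in one of the intervals. Hence $|V_{k+2}-V_k|\le\varepsilon$ for large $k$. Property 1 then gives $-\varepsilon<V_{k+1}-V_k<2\varepsilon$. □

We can now prove the main result.

**Theorem 2.8.** *Let $1\le r<\infty$, and let a run of* HTT$_r$ *satisfy Assumption 2.2.*

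(i) *If $\sigma=0$, then $\|g_{k+1}\|/\|g_k\|$ converges. Either its limit is $0$, or $A$ has eigenvalues $z<z'$ such that*

$$\frac{\|g_{k+1}\|}{\|g_k\|}\to\rho(z'/z)\le\rho(\kappa),\qquad u_{k+1}-u_{k-1}\to0,$$

$$(A-zI)(u_k+u_{k+1})\to0,\qquad(A-z'I)(u_k-u_{k+1})\to0.$$

(ii) *For every $\varepsilon>0$, there is $\bar\sigma=\bar\sigma(A,\lambda,r,\varepsilon)>0$ such that $\sigma\le\bar\sigma$ implies*

$$\limsup_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|}\le\rho(\kappa)+\varepsilon.$$

*Proof.* (i) Lemmas 2.4 and 2.7 give $V_{k+1}-V_k\to0$. Hence $V$ is constant on every complete orbit that is a limit of shifts of the run. By Lemma 2.6, such an orbit either has $Z\equiv0$ or satisfies (b) at every index.

It follows that $Z_{k+1}-Z_k\to0$ and that $Z_k$ has finitely many accumulation points. So $Z_k$ converges. If its limit is $0$, then the ratio of the gradient norms tends to $0$ by Lemma 2.4. Otherwise all the limit orbits are of type (b), and the same reasoning shows that $q_k$ converges. The limits of $Z_k$ and $q_k$ determine one pair $(z,z')$. The assertions now follow from Lemmas 2.4 and 2.6(b).

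(ii) Suppose not. Then there are runs with the same $A$, with $\sigma$ tending to $0$, on each of which the ratio exceeds $\rho(\kappa)+\varepsilon$ infinitely often. Shift each run to a sufficiently late index of this kind. Lemmas 2.4 and 2.7 and compactness give a complete orbit with $V_0=V_1=V_2$ and $Z_1\cos\theta_0\ge\rho(\kappa)+\varepsilon$. This contradicts Lemma 2.6. □

Next, we identify the two eigenvalues for quadratics. This shows that the bound $\rho(\kappa)$ is sharp.

**Theorem 2.9.** *Let $1\le r<\infty$, and apply* HTT$_r$ *with exact line search to a strongly convex quadratic. Let $z_-$ and $z_+$ be the smallest and largest eigenvalues on whose eigenspaces $g_0$ has a nonzero projection. If $z_-<z_+$, then the method does not terminate, and*

$$\|g_{k+1}\|/\|g_k\|\to\rho(z_+/z_-).$$

*In particular, if $\kappa>1$, the limit is $\rho(\kappa)$ for almost every $x_0$.*

*Proof.* Restrict $A$ to the Krylov space of $g_0$. Its eigenvalues are then simple, with extremes $z_\pm$. Since $g_1\ne0$, (2.9) gives $H_1>0$. By Lemma 2.5 and induction, $V_k\ge V_1>0$ and $Z_{k+1}$ is bounded away from zero. Hence the method does not terminate, and the second alternative of Theorem 2.8(i) holds for some $z<z'$. Put $s=\lim s_k\in(0,1)$.

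Suppose that $\hat z\in\{z_-,z_+\}$ lies outside $[z,z']$. Let $e$ be its unit eigenvector and put $c_k=e^Tu_k$. Then $c_k\to0$. We derive incompatible bounds on the decay of $c_k$.

*Upper bound.* By (2.10), $c_k$ obeys a three-term recurrence with convergent coefficients. Its limiting characteristic polynomial is $X^2-\ell(\hat z)X+s$, where $\ell$ is affine, $\ell(z)=1+s$ and $\ell(z')=-(1+s)$. Thus $|\ell(\hat z)|>1+s$, so one root has modulus greater than $1$ and the other has modulus less than $s$.

Poincaré's theorem [9] states that, if the limiting roots have distinct moduli, then a solution either vanishes eventually or has $c_{k+1}/c_k$ tending to a root. Therefore $c_k=O(s^k)$.

*Lower bound.* For vectors $g,p$, put $\xi=e^Tg$, $\pi=e^Tp$ and $m=\xi p-\pi g$, so that $m\perp e$. With $\dagger$ denoting the pseudoinverse, define

$$Q(g,p)=\xi^2\|p\|^2+\hat z\,m^T(A-\hat zI)^\dagger m,\qquad\mathcal I(g,p)=-\xi\pi-Q(g,p).$$

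This expression resembles Uhlenbeck's integrals of the Neumann system [16]. It is unchanged by each half of an FR step:

* If $g^Tp=0$ and $p$ is replaced by $p-g/\|g\|^2$, then $m$ is unchanged, and the changes in $\xi\pi$ and $\xi^2\|p\|^2$ cancel.
* If $g^Tp=-1$ and $g$ is replaced by $g+aAp$, with $a=1/p^TAp$, then $\xi$ increases by $a\hat z\pi$ and $m$ decreases by $a\pi(A-\hat zI)p$. Since $m^Tp=\xi\|p\|^2+\pi$, the form $m^T(A-\hat zI)^\dagger m$ decreases by $a\pi^2+(2a\xi\pi+a^2\hat z\pi^2)\|p\|^2$. The quantity $\xi\pi+\xi^2\|p\|^2$ increases by $\hat z$ times the same amount.

Hence $\mathcal I_k:=\mathcal I(g_k,p_k)=\mathcal I(g_{k+1},p_k)$ satisfies

$$\mathcal I_0=0,\qquad\mathcal I_k=s_k\mathcal I_{k-1}+s_k(1-s_k)Q(g_k,p_{k-1}).$$

For $g\perp p$ we have $\|m\|^2=\xi^2\|p\|^2+\pi^2\|g\|^2$. If $\hat z=z_-$, then $Q\ge0$, strictly when $m\ne0$. If $\hat z=z_+$, then $Q\le\xi^2\|p\|^2-\|m\|^2=-\pi^2\|g\|^2$. So the terms $Q(g_k,p_{k-1})$ all have one sign, and the first is nonzero because $e^Tp_0\ne0$. It follows that

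$$|\mathcal I_k|\ge|\mathcal I_1|s_2\cdots s_k,\qquad\liminf|\mathcal I_k|^{1/k}\ge s.$$

On the other hand, (2.7) and the boundedness of $Z_k$ give $\mathcal I(g_{k+1},p_k)=O(c_k^2+c_{k+1}^2)=O(s^{2k})$. This contradiction proves $(z,z')=(z_-,z_+)$. □

## 3. Comparison with the original method

Throughout this section, $f$ is a strongly convex quadratic with minimum $f^*$, and the line search is exact. We begin with a bound that is not asymptotic and that includes $r=\infty$.

**Theorem 3.1.** *Let $2\le r\le\infty$ and $0<\varepsilon\le e^{-1}$. Then* HTT$_r$ *reaches $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$ within*

$$\big\lceil\sqrt{2\kappa+\lambda^2\kappa^2}\,\ln(1/\varepsilon)\big\rceil$$

*iterations.*

*Proof.* Put $E_k=g_k^TA^{-1}g_k=2(f(x_k)-f^*)$. By (2.8), $E_{k+1}=E_k-a_k$.

Since $H_0=0$, (2.9) gives $H_k\ge0$. By (2.7) and the Cauchy-Schwarz inequality,

$$q_k\sec^2\theta_k=-H_k-\sec\theta_k\,v_k^TAu_k\le\sec\theta_k\sqrt{Lq_k}.$$

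Therefore $a_k=\|g_k\|^2/(q_k\sec^2\theta_k)\ge\|g_k\|^2/L$.

Next, let $J(g,p)=-g^TA^{-1}p-(g^TA^{-1}g)\|p\|^2$. Substitution shows that neither half of an FR step changes $J$. Also $J(g,sp)\ge sJ(g,p)$ for $0\le s\le1$. Since $J(g_0,0)=0$, we get $J(g_k,p_k)\ge0$. Hence $E_k\|p_k\|^2\le(E_k\|p_k\|^2/\mu)^{1/2}$, that is,

$$\mu E_k\|p_k\|^2\le1.\tag{3.1}$$

For linear CG, this is the bound of Meurant and Tichý [15].

Put $\delta_i=a_i/E_i=1-E_{i+1}/E_i$ and $\Lambda=\sum_{i<k}\delta_i\le\ln(E_0/E_k)$. The two estimates above give $\delta_i\ge\sec^2\theta_i/\kappa$. Since $r\ge2$,

$$1-s_i^2\le\lambda^2T_i^2\le\lambda^2\kappa\delta_i.$$

We now sum the Pythagorean identity $\|g_i\|^{-2}=\|p_i\|^2-s_i^2\|p_{i-1}\|^2$, in the spirit of Nemirovsky and Yudin [17]. By (3.1),

$$\sum_{i<k}\frac1{\delta_i}\le L\sum_{i<k}\frac{E_i}{\|g_i\|^2}=LE_{k-1}\|p_{k-1}\|^2+L\sum_{i=1}^{k-1}(E_{i-1}-s_i^2E_i)\|p_{i-1}\|^2\le\kappa\big(1+\Lambda+\lambda^2\kappa\Lambda\big).$$

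The Cauchy-Schwarz inequality yields $k^2\le\kappa\Lambda(1+\Lambda+\lambda^2\kappa\Lambda)$. If $E_k>\varepsilon E_0$, then $\Lambda<\ln(1/\varepsilon)$, and so $k^2<(2\kappa+\lambda^2\kappa^2)\ln^2(1/\varepsilon)$. □

For $r=\infty$, we have $s_k=1$ whenever $Z_k\le1/\lambda$, and equality in (2.12) then says nothing about the directions. We exploit this to build a cycle in which the safeguard acts only once in about $1/\lambda$ steps. The cycle comes from the vibrations of a symmetric chain of masses and springs.

Let $\ell\ge1$, $m=4^\ell$, $N=2m-1$ and $b=10^{-4}$. Define

$$C_k=C_{N+1-k}=b\max\{4^{1-k},1/m\}\quad(1\le k\le m),$$

$$M_0=M_N=1,\qquad M_k=M_{N-k}=C_k\quad(1\le k<m),\qquad R=\frac12\sum_{k=1}^N\frac1{C_k}.$$

Then $\sum_kM_k\le3$ and $m^2/2\le bR\le m^2$. Take parameters

$$0<\eta\le1/10,\qquad0<\nu\le\eta^2/R.\tag{3.2}$$

Let $M=\operatorname{diag}(M_0,\dots,M_N)$, and let $B$ be the symmetric tridiagonal matrix with

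$$X^TBX=\sum_{k=1}^NC_k(X_k-X_{k-1})^2+\nu(X_0^2+X_N^2).$$

The problem $B\Phi=zM\Phi$ has simple eigenvalues $z_0<\dots<z_N$. Its $M$-orthonormal eigenvectors $\Phi_j$ have $\Phi_j(0)\ne0$ and exactly $j$ sign changes [11]. By symmetry, $\Phi_j(N-k)=(-1)^j\Phi_j(k)$. Moreover,

$$\nu/4\le z_0\le\nu,\qquad z_1\ge1/(2R),\qquad z_N<4.\tag{3.3}$$

For the lower bounds, the Cauchy-Schwarz inequality gives $X_k^2\le(1/\nu+2R)X^TBX$ for every $X$, and $X_k^2\le(R/2)X^TBX$ for odd $X$. For the upper bounds, use a constant test vector and the inequality $(X_k-X_{k-1})^2\le2X_k^2+2X_{k-1}^2$, respectively.

Let

$$G(z)=(B-zM)^{-1}=\sum_j\frac{\Phi_j\Phi_j^T}{z_j-z},\qquad G_\pm=G_{00}\pm G_{0N}.$$

Exactly one of $G_\pm$ has a pole at $z_j$. Denote the value of the other one at $z_j$ by $\pi_j$. Finally, put

$$\epsilon_+=\nu,\qquad\epsilon_-=\nu+\frac1R,\qquad\zeta=\frac{\epsilon_++\eta\epsilon_-}{1+\eta},\qquad\delta=\frac{\eta^2\epsilon_--\epsilon_+}{(1+\eta)(\eta\epsilon_--\epsilon_+)},$$

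$$W_j=(\zeta-z_j)\pi_j-\delta.$$

By (3.2), $0<\delta<\eta/(1+\eta)$ and $\zeta\le2\eta/R$.

Define the odd vector $o$ by $o_0=1$ and $C_k(o_{k-1}-o_k)=1/R$. With $\mathbf e_k$ denoting the coordinate vectors,

$$B\mathbf 1=\epsilon_+(\mathbf e_0+\mathbf e_N),\qquad Bo=\epsilon_-(\mathbf e_0-\mathbf e_N).\tag{3.4}$$

**Lemma 3.2.** *All the numbers $W_j$ are positive.*

*Proof.* For $z<z_1$, the number $1/G_-(z)$ is the positive minimum of $\frac12X^T(B-zM)X$ over odd $X$ with $X_0=1$. Testing with $o$ gives $\pi_0\ge1/(\epsilon_--z_0)$. Since $z_0\le\epsilon_+$, we obtain $(\zeta-z_0)\pi_0\ge\eta/(1+\eta)>\delta$.

Now let $j\ge1$, and write $z=z_j=2-2\cos\vartheta$ with $0<\vartheta<\pi$. Starting from $X_{m-1}=c$, define

$$X_{k-1}=\begin{cases}(2-z-X_k)^{-1},&\ell<k<m,\\(5/4-z-X_k/4)^{-1},&1\le k\le\ell,\end{cases}\qquad\Psi(c)=\frac1{\nu+b(1-X_0)-z}.$$

These are the equations for the ratios of consecutive entries of $G(z)(\mathbf e_0\pm\mathbf e_N)$, whose middle ratio is $\pm1$. Thus $\Psi$ is a real Möbius transformation with $\Psi(\pm1)=G_\pm(z)$. One of these values is $\infty$ and the other is $\pi_j$. So $\Psi$ maps the unit circle onto the vertical line through $\pi_j$, and

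$$\pi_j=\operatorname{Re}\Psi(e^{i\vartheta}).$$

For $c=e^{i\vartheta}$ we have $X_\ell=c$. We claim that

$$|1-X_0|\le800z+\sqrt z/m.\tag{3.5}$$

* Let $z\le1/16$, and put $D_k=1-X_k$. Then $|D_\ell|=\sqrt z$ and $D_{k-1}=U/(1+U)$, where $U=D_k/4-z$. If $|D_k|\le\sqrt z$, then $|U|\le\sqrt z/2$ and $|D_{k-1}|\le|U|+2|U|^2\le|D_k|/4+3z/2\le\sqrt z$. By induction, $|D_0|\le\sqrt z/m+2z$.
* Let $1/16\le z\le5/2$. The second recursion preserves the upper half-plane and the quotient $\big(1-(5/4-z)\operatorname{Re}X+|X|^2/4\big)/\operatorname{Im}X$. Its initial value is at most $5/(2\sin\vartheta)\le11$. Hence $|X_0|\le49$, and $|1-X_0|\le800z$.
* Let $z\ge5/2$. Then the second recursion preserves $|X|\le1$.

This proves (3.5). Since $z\ge1/(2R)\ge b/(2m^2)$, it follows that $1/\Psi(e^{i\vartheta})=-z(1+\epsilon)$ with

$$|\epsilon|\le2\eta^2+800b+\sqrt{2b}<1/8.$$

Therefore $-z\pi_j\ge8/9$, and $W_j\ge\frac89(1-4\eta)-\eta>0$. □

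We now define the quadratic and the vectors that will give its search directions. Put

$$\varphi_k=1+\eta o_k,\qquad\psi_k=1-\eta o_k,\qquad\chi=\frac{2\eta}R,\qquad\Gamma=\frac1{2(1+\eta)(\eta\epsilon_--\epsilon_+)},$$

$$A=\operatorname{diag}(z_0,\dots,z_N),\qquad Y_k=\Big(\sqrt{W_j/(\Gamma z_j)}\;\Phi_j(k)\Big)_{j=0}^N.$$

**Lemma 3.3.** *We have $\|Y_k\|^2=\varphi_k\psi_k$ for all $k$. Moreover, $Y_k^TAY_k=\chi/M_k$ for $0<k<N$, and $Y_k^TAY_k=\zeta\|Y_k\|^2$ for $k=0,N$.*

*Proof.* Let $F_k=2G_{00}G_{kk}-G_{0k}^2-G_{Nk}^2$. The inverse of a tridiagonal matrix satisfies $G_{0k}G_{kN}=G_{kk}G_{0N}$. Hence

$$F_k=\frac{G_-(G_{0k}+G_{Nk})^2-G_+(G_{0k}-G_{Nk})^2}{G_+-G_-}.$$

The definition of $F_k$ shows that it vanishes at infinity and has poles only at the $z_j$. The second formula shows that these poles are at most simple and gives their residues:

$$F_k(z)=\sum_j\frac{2\pi_j\Phi_j(k)^2}{z_j-z}.$$

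As $z\to\infty$, $z^2F_k$ tends to $2/M_k$ for $0<k<N$ and to $1$ for $k=0,N$. Comparing coefficients gives $\sum_j\pi_j\Phi_j(k)^2=0$. Together with $\sum_j\Phi_j(k)^2=1/M_k$, it also gives

$$\sum_jW_j\Phi_j(k)^2=\begin{cases}(1-\delta)/M_k,&0<k<N,\\1/2-\delta,&k=0,N.\end{cases}$$

By (3.4), at $z=0$ we have $G_{0k}+G_{Nk}=1/\epsilon_+$ and $G_{0k}-G_{Nk}=o_k/\epsilon_-$. Consequently,

$$\sum_j\frac{W_j}{z_j}\Phi_j(k)^2=\frac\zeta2F_k(0)-\delta G_{kk}(0)=\frac R2\Big(\frac{\zeta-\delta\epsilon_-}{\epsilon_+}-o_k^2\,\frac{\zeta-\delta\epsilon_+}{\epsilon_-}\Big).$$

The definitions of the parameters give

$$\zeta-\delta\epsilon_-=\frac{2\Gamma\epsilon_+}R,\quad\zeta-\delta\epsilon_+=\frac{2\Gamma\eta^2\epsilon_-}R,\quad1-\delta=\Gamma\chi,\quad\tfrac12-\delta=\Gamma\zeta(1-\eta^2).\tag{3.6}$$

Substitution proves the lemma. □

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $0<\lambda\le1/9$ and $\kappa\ge C/\lambda^2$. There are a strongly convex quadratic in at most $1/\lambda$ variables, with condition number at most $\kappa$, and a starting point from which* HTT$_\infty$ *with exact line search does not terminate and satisfies*

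$$\lim_{k\to\infty}\|g_k\|^{1/k}\ge1-\frac C{\lambda\kappa}.$$

*Proof. Choice of parameters.* Take the largest $m=4^\ell$ with $5m^2\le\lambda^{-2}$. Then $\ell\ge1$, $2m\le1/\lambda$ and $\lambda^{-2}<80m^2$. The quantity $C_1\psi_0\varphi_1/\chi$ is continuous in $\eta$, does not depend on $\nu$, and lies between $9m^2/(40\eta)$ and $m^2/(2\eta)$. Hence some $\eta\in[1/400,1/10]$ satisfies

$$C_1\psi_0\varphi_1/\chi=\lambda^{-2}.\tag{3.7}$$

Take $\nu=16/\kappa$. For large $C$, condition (3.2) holds. By (3.3), the function $f(x)=\frac12x^TAx$ has condition number at most $\kappa$. Put

$$s=1-2\delta\in(0,1),\qquad\tau=\frac{\eta\epsilon_--\epsilon_+}{\eta\epsilon_-+\epsilon_+}=\frac{\varphi_N}{s\varphi_0},$$

where the last equality follows from (3.6).

*One period.* For $0\le k\le N$, define $p_k=Y_k/\varphi_k$. For $1\le k\le N$, define

$$\Delta_k=\|p_k\|^2-\|p_{k-1}\|^2=\frac\chi{C_k\varphi_{k-1}\varphi_k},\qquad g_k=\frac{p_{k-1}-p_k}{\Delta_k}=\frac{C_k}\chi(\varphi_kY_{k-1}-\varphi_{k-1}Y_k).$$

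The eigenvalue equation gives $\sum_iB_{ki}Y_i=M_kAY_k$. By (3.4), $B\varphi=\zeta\varphi_0\mathbf e_0-(\zeta/s)\varphi_N\mathbf e_N$. Expanding $\varphi_k\sum_iB_{ki}Y_i-(B\varphi)_kY_k$, we obtain

$$g_1=\frac{\varphi_0^2}\chi(A-\zeta I)p_0,\qquad g_N=-\frac{\varphi_N^2}\chi\Big(A+\frac\zeta sI\Big)p_N,$$

$$g_{k+1}-g_k=\frac{M_k\varphi_k^2}\chi Ap_k=\frac{Ap_k}{p_k^TAp_k}\qquad(0<k<N).$$

The last equality uses Lemma 3.3, which also gives $g_1^Tp_0=0$.

Suppose that $g_k^Tp_{k-1}=0$. Taking norms in $p_k=p_{k-1}-\Delta_kg_k$ gives $\Delta_k=\|g_k\|^{-2}$. Hence $g_k^Tp_k=-1$ and, if $k<N$, $g_{k+1}^Tp_k=0$. By induction, these vectors satisfy (2.8) with $s_k=1$.

Furthermore,

$$\|g_k\|^2\|p_{k-1}\|^2=C_k\psi_{k-1}\varphi_k/\chi.$$

By (3.7) and symmetry, this equals $\lambda^{-2}$ for $k=1,N$. It is smaller for $1<k<N$, because $C_k\le C_1/4$ and all $\varphi_i,\psi_i$ lie in $[0.9,1.1]$. For $r=\infty$, the safeguard simply shortens $p_{k-1}$ to length $1/(\lambda\|g_k\|)$ when it is longer. It therefore leaves the steps $2,\dots,N$ unchanged.

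*The start.* Choose $x_0$ so that $g_0=-(\zeta\varphi_0^2/\chi)p_0$. The formula for $g_1$ shows that the exact steepest descent step leads to $g_1$. By (3.6), the initial scaled direction of the method is $-g_0/\|g_0\|^2=(1+1/s)p_0$. At $k=1$, the safeguard shortens it to exactly $p_0$. The run therefore follows the vectors above.

*The return.* Let $S=\operatorname{diag}((-1)^j)$. Then $Y_N=SY_0$, so $p_N=Sp_0/(s\tau)$. The Rayleigh quotient of $p_N$ is $\zeta$, and hence the exact step from $x_N$ gives

$$g_{N+1}=\frac{\varphi_N^2}{s\chi}(A-\zeta I)p_N=\tau Sg_1.$$

The safeguard now shortens $p_N$ to $Sp_0/\tau$. The iteration is invariant under $(g,p)\mapsto(\tau Sg,Sp/\tau)$, because $S$ is orthogonal and commutes with $A$. Thus $g_{k+N}=\tau Sg_k$ for all $k\ge1$, and $\|g_k\|^{1/k}\to\tau^{1/N}$. Finally,

$$1-\tau^{1/N}\le\frac{\ln(1/\tau)}N\le\frac{3\nu R}{\eta m}\le\frac{48m}{b\eta\kappa}\le\frac C{\lambda\kappa}.\qquad\square$$

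**Remark 3.5.** In the range of Theorem 3.4, the bound of Theorem 3.1 is sharp for $r=\infty$, up to an absolute constant, as $\varepsilon\to0$. If also $\kappa\ge3\lambda^{-4}$, then every finite $r\ge1+2\log_2(1/\lambda)$ has $K\le\lambda^2\kappa$ from every starting point, while $r=\infty$ can have $K$ of order $\lambda\kappa$. For small $\lambda$, the worst asymptotic rate is therefore discontinuous at $r=\infty$.

**Remark 3.6.** The improvement is asymptotic, and we do not estimate how soon the zigzag sets in. Smoothing also gives up the finite termination that HTT$_\infty$ has on quadratics when its safeguard never acts. The constant in Theorem 3.4 is large and has not been optimized.

## 4. Application in portfolio selection

Consider $n\ge3$ assets with a positive definite covariance matrix $\Sigma$, with short selling allowed. As in [1], eliminate the last weight by the budget constraint. The portfolio becomes $\mathbf e_n+Px$, where $x\in\mathbb R^{n-1}$ and $P^T=(I,-\mathbf 1)$. Its risk is

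$$f(x)=(\mathbf e_n+Px)^T\Sigma(\mathbf e_n+Px).\tag{4.1}$$

The Hessian is $A=2P^T\Sigma P$, and the exact step is $\alpha_k=-g_k^Td_k/d_k^TAd_k$. The eigenvalues of $P^TP$ are $1$ and $n$, so $\kappa\le n\operatorname{cond}(\Sigma)$. Equality holds for $\Sigma=I$. Large portfolios can thus be ill-conditioned even when the assets are uncorrelated.

**Corollary 4.1.** *Apply* HTT$_{15}$ *with $\lambda=0.01$ and exact line search to (4.1), from any initial portfolio. For $0<\varepsilon\le e^{-1}$, the excess risk is reduced by the factor $\varepsilon$ within $\lceil\sqrt{2\kappa+10^{-4}\kappa^2}\,\ln(1/\varepsilon)\rceil$ iterations. Unless the method terminates,*

$$\lim_{k\to\infty}(f(x_k)-f^*)^{1/k}\le\Big(\frac{\bar K-1}{\bar K+1}\Big)^2,\qquad\bar K=\max\{\sqrt{3\kappa},\ 10^{-4}\kappa\}.$$

*Proof.* We have $15\ge1+2\log_2100$, and $f(x_k)-f^*$ lies between $\|g_k\|^2/(2L)$ and $\|g_k\|^2/(2\mu)$. Apply Theorem 3.1, Theorem 2.9 and Lemma 2.3. □

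For $\kappa\le3\times10^8$, the value of $K$ is thus within a factor $\sqrt3$ of the Chebyshev value. For larger $\kappa$, it is at least $10^4$ times smaller than the worst-case value for steepest descent. The method needs no estimate of $\kappa$.

## 5. Conclusions

Replacing the maximum in the hybrid FR-DY safeguard by a finite $\ell^r$ norm gives a method whose asymptotic behavior can be determined exactly. At a nondegenerate minimizer, under asymptotically exact line search, it converges superlinearly or enters a zigzag with one of finitely many explicit rates. For $\lambda\le1$ and $r\ge1+2\log_2(1/\lambda)$, it asymptotically needs $O(\sqrt\kappa+\lambda^2\kappa)$ iterations per digit. With exact line search on quadratics, the original maximum needs $O(\sqrt\kappa+\lambda\kappa)$, and explicit cycles attain this order when $\lambda\le1/9$ and $\lambda^2\kappa$ is large. It remains to quantify the line search tolerance in Theorem 2.8(ii) and to decide whether the slow cycles attract open sets of starting points.
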